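# Analog Perceptrons: On Threshold Order and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

A threshold element is restored to the analog Perceptron of Uesaka (1971), whose partial functions are arbitrary. We ask whether the order needed to recognize a predicate on all real inputs is bounded in terms of the order needed on finite gray scales. If ZFC is consistent, it does not decide this question. The difference of the two orders is at most $m+1$ if $2^{\aleph_0}=\aleph_m$ with $m$ finite, and at most 3 under Martin's axiom.

The predicate $x_1+\cdots+x_n>\max(y_1,\dots,y_n)$, $n\ge2$, has order 2 on finite scales. It has order $n$ for Borel Perceptrons, and also for arbitrary ones after $\aleph_{n-1}$ Cohen reals are added. After $\aleph_m$ Cohen reals ($m\ge1$) are added to a model of GCH, its order is exactly $m+3$ for all large $n$. Thus the bound $m+1$ is best possible for every $m\ge1$.

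## I. INTRODUCTION

Uesaka (1971) carried the theory of order of Minsky and Papert (1969) over to real inputs. He asked how digital and analog neuron models differ, and studied sums of arbitrary partial functions with no threshold element. For such sums the order is the largest of the orders on finite sets of gray levels (Section II), so the continuum of levels adds nothing. Once the threshold element is put back, two questions arise:

(a) Suppose a predicate has order at most $k$ on every finite gray scale. Does it have bounded order on the whole real scale?

(b) If so, how many more variables must a partial function look at?

We answer them by a general upper bound and by one example, made from Uesaka's sum and maximum:

$$P_n:\qquad x_1+\cdots+x_n>\max(y_1,\dots,y_n)\qquad(n\ge2).\tag{1}$$

Its order turns out as follows. Here CH and GCH denote the continuum hypothesis and its generalized form.

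| Setting | Order of $P_n$ |
|---|---|
| Finite gray scales | $2$ |
| Real scale, Borel partial functions | $n$ |
| Real scale, CH, $n\ge18$ | $4$ |
| Real scale, Martin's axiom, $n\ge18$ | $4$ or $5$ |
| Real scale, $\aleph_m$ Cohen reals over GCH, $m\ge1$, $n\ge(m+3)^2+2$ | $m+3$ |
| Real scale, at least $\aleph_{n-1}$ Cohen reals | $n$ |

It has long been known that finite representations need not combine into a real-valued one. The lexicographic order is the standard example (Debreu, 1954). One remedy is to take values in an ordered group (e.g., Root and Sadler, 2026). We keep real values and measure the price in order.

The closest set-theoretic precedent concerns expansions $f(x,y)=\sum_{j=0}^\infty g_j(x)h_j(y)$. Every $f$ has one under CH (Davies, 1974) and under Martin's axiom, but not after adding $\aleph_2$ Cohen reals (Shelah, 1997). Ben-David et al. (2019) used the cardinals $\aleph_m$ to show that learnability can be undecidable. In the present problem the sums are finite, the object is an open convex polyhedron, and we compute the exact value of its order in each of a sequence of models. The last step builds on the grid principles of Lambie-Hanson and Zucker (2022).

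Section II gives the definitions and the elementary facts. Section III proves the upper bounds, and Section IV shows when $P_n$ has full order. Section V determines the order in the Cohen models and draws the conclusions on independence.

## II. ANALOG PERCEPTRON WITH THRESHOLD

Let $E$ be the set of real numbers. A nonempty subset $S$ of $E$ is called a *scale*. A function $\psi$ on $S^N$ has *order at most $k$*, written $o(\psi)\le k$, if

$$\psi(X)=\sum_{|A|\le k}\varphi_A(X_A).$$

Here $A$ runs over subsets of $\{1,\dots,N\}$, $X_A=(x_i)_{i\in A}$, and the partial functions $\varphi_A$ are arbitrary. For a predicate $P$ on $E^N$, let $\chi_P$ be $1$ where $P$ holds and $-1$ elsewhere.

DEFINITION 1. A function $\psi$ *realizes* $P$ on $S$ if, for every $X\in S^N$, $P(X)$ holds exactly when $\psi(X)>0$. Let $o_S(P)$ be the least order of such a function. The *digital order* and the *analog order* of $P$ are

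$$o_{\rm dig}(P)=\max_{S\text{ finite}}o_S(P),\qquad o_{\rm an}(P)=o_E(P).$$

For Borel $P$, the *Borel order* $o_{\rm Bor}(P)$ is the least order of a Borel function realizing $P$ on $E$.

Clearly $o_{\rm dig}\le o_{\rm an}\le o_{\rm Bor}$.

A *substitution* $\alpha$ sets certain variables to constants. We write $\psi_\alpha$ for the result, and $\Delta_\alpha\psi=\psi-\psi_\alpha$.

LEMMA 1. *Let $o(\psi)\le k$, and let $\alpha_1,\dots,\alpha_j$ act on pairwise disjoint sets of variables. If $j>k$, then $\Delta_{\alpha_1}\cdots\Delta_{\alpha_j}\psi=0$. Otherwise this function has order at most $k-j$ in the remaining variables.*

*Proof.* The term $\varphi_A$ is annihilated unless $A$ meets all $j$ sets. Q.E.D.

Let $X^B$ be $X$ with the entries outside $B$ replaced by 0. Inclusion and exclusion gives $\psi=\sum_A\varphi_A$ with

$$\varphi_A(X_A)=\sum_{B\subset A}(-1)^{|A|-|B|}\psi(X^B).\tag{2}$$

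By Lemma 1, these terms vanish for $|A|>k$ as soon as $\psi$ has order at most $k$ on every finite scale. So without a threshold, the finite scales determine the order. Formula (2) also shows that the partial functions of a Borel $\psi$ may be taken Borel.

PROPOSITION 1. $o_{\rm dig}(P_n)=2$.

*Proof.* Given a finite scale, choose $\delta>0$ smaller than every positive value of $x_1+\cdots+x_n-y$ on it. Put

$$\psi=\sum_jK^{y_j}(x_1+\cdots+x_n-y_j-\delta).$$

For large $K$ the terms with maximal $y_j$ decide the sign, so $\psi$ realizes $P_n$. Its order is at most 2.

Conversely, let each of $(x_1,y_1)$ and $(x_2,y_2)$ be $(1,0)$ or $(2,3)$, with all other variables 0. Then $P_n$ holds exactly when the two pairs are equal. A function of order 1 has the same sum over the two true patterns as over the two false ones, so it cannot realize $P_n$. Q.E.D.

## III. LIFTING THEOREM

We shall combine the Perceptrons for finite scales into one for $E$. Two classical devices are used: the dominating weights of Minsky and Papert's stratification, and the descent through the alephs of Kuratowski (1951). For the induction we must prescribe an arbitrary margin.

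DEFINITION 2. A scale $S$ *has excess $e$* if, for every $N\ge1$, every predicate $P$ on $E^N$ and every function $G$ on $S^N$, there is $\psi$ with $o(\psi)\le o_{\rm dig}(P)+e$ and

$$\chi_P(X)\psi(X)>G(X)\qquad(X\in S^N).\tag{3}$$

LEMMA 2. *A finite scale has excess 0.*

*Proof.* Subtract a small positive constant from a realizing function, and multiply by a large one. Q.E.D.

LEMMA 3. *Let $\preceq$ be a well-ordering of $S$. If every segment $S_z=\{x:x\preceq z\}$ has excess $e$, then $S$ has excess $e+1$.*

*Proof.* By recursion on $z$, choose $\psi_z$ of order at most $o_{\rm dig}(P)+e$ such that

$$\chi_P(X)\psi_z(X)>|G(X)|+\sum_{i:\,x_i\prec z}|\psi_{x_i}(X)|\qquad(X\in S_z^N),\tag{4}$$

and extend its partial functions by zero to the scale $S$. Put

$$\psi(X)=\sum_{i=1}^N\psi_{x_i}(X).$$

Each partial function of the $i$-th summand needs the one additional variable $x_i$. For a given $X$, let $z$ be its $\preceq$-largest entry. Then $\psi_z(X)$ occurs at least once in the sum, and (4) yields (3). Q.E.D.

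Martin's axiom states that a partial order with no uncountable antichain has a filter meeting any given family of fewer than $2^{\aleph_0}$ dense sets.

LEMMA 4. *Under Martin's axiom, every scale $S$ with $|S|<2^{\aleph_0}$ has excess 2.*

*Proof.* Let $k=o_{\rm dig}(P)$. A *condition* consists of a finite $F\subset S$ and rational-valued functions $\varphi_A$ on $F^A$, $|A|\le k+2$, whose sum satisfies (3) on $F^N$. Conditions are ordered by extension. Below, $\sigma$ denotes a function of order at most $k$ on the finite scale in question, with rational partial functions and $\chi_P\sigma>0$. It exists by Lemma 2 and approximation.

To add a new point $s$ to $F$, extend the $\varphi_A$ by zero and add

$$M\cdot\#\{i:x_i=s\}\cdot\sigma(X).$$

The added partial functions vanish on arguments from $F$, and the count is positive outside $F^N$. A large integer $M$ therefore gives an extension of the condition. So the conditions containing $s$ form a dense set.

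Now take uncountably many conditions. By the $\Delta$-system lemma and the rationality of the values, two of them, on $F_1$ and $F_2$, agree on $F_0=F_1\cap F_2$. Unite their partial functions, extend by zero to $F_1\cup F_2$, and add

$$M\cdot\#\{(i,j):x_i\in F_1-F_0,\ x_j\in F_2-F_0\}\cdot\sigma(X).$$

The added partial functions vanish on arguments all from $F_1$ or all from $F_2$. The count is positive outside $F_1^N\cup F_2^N$. For a large integer $M$ we obtain a common extension, so there is no uncountable antichain.

A filter meeting the $|S|$ dense sets gives the required $\psi$. Q.E.D.

THEOREM 1. *Let $P$ be any predicate of finitely many real variables.*

(i) *If $2^{\aleph_0}=\aleph_m$ with $m$ finite, then $o_{\rm an}(P)\le o_{\rm dig}(P)+m+1$.*

(ii) *Under Martin's axiom, $o_{\rm an}(P)\le o_{\rm dig}(P)+3$.*

*Proof.* An infinite scale can be well-ordered so that every $S_z$ has smaller cardinality. By Lemmas 2 and 3 and induction, a scale of cardinality at most $\aleph_m$ has excess $m+1$. Under Martin's axiom, Lemmas 3 and 4 show that $E$ has excess 3. Take $G=0$. Q.E.D.

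Predicates that involve no arithmetic need no set-theoretic hypothesis.

PROPOSITION 2. *If $P$ depends only on the outcomes of the comparisons $x_i<x_j$, then $o_{\rm Bor}(P)\le o_{\rm dig}(P)+2$.*

*Proof.* Enumerate the rationals, and let $q_l(x)$ count those among the first $l$ that are less than $x$. Let $l_{ij}$ be the least $l$ with $q_l(x_i)\ne q_l(x_j)$, or 0 if $x_i=x_j$. By Lemma 2, choose successively $\sigma_l$ on $\{0,\dots,l\}^N$, of order at most $o_{\rm dig}(P)$, with $\chi_P\sigma_l$ positive and greater than $N^2\max|\sigma_{l'}|$ for all $l'<l$. Put

$$\psi(X)=\sum_{i,j}\sigma_{l_{ij}}\big(q_{l_{ij}}(x_1),\dots,q_{l_{ij}}(x_N)\big).$$

The terms with the largest $l_{ij}$ decide the sign. For this index, $q_l$ preserves all comparisons in $X$. Q.E.D.

## IV. FULL-ORDER THEOREM

We use two facts on Baire category (Kechris, 1995). A Borel function on a Polish space is continuous when restricted to a suitable comeager set. Also, comeagerly many sections of a comeager subset of a product are comeager (Kuratowski–Ulam).

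For $z\in E^k$, let $s(z)$ be the sum of its entries, and let $z_{-i}$ be $z$ with the $i$-th entry omitted.

LEMMA 5. *Let $k=n-1\ge1$. For $z\in E^k$ and $y\in\mathbb Q^n$, let*

$$f(z,y)=F(z)+\sum_{i=1}^kR_{i,y}(z_{-i}),\tag{5}$$

*where $F$ and all $R_{i,y}$ are Borel. Call $z$ good if*

(i) *for every $y\in\mathbb Q^n$, $f(z,y)>0$ exactly when $s(z)>\max y$, and*

(ii) *for all rationals $a<\theta$, the alternating sum of $f(z,y)$ over the cube $\{a,\theta\}^n$ vanishes.*

*Then the set of good points is not comeager.*

*Proof.* Suppose it is. Choose comeager $C_i\subset E^{k-1}$ on which all $R_{i,y}$ are continuous, and let $C=\{z:z_{-i}\in C_i\text{ for all }i\}$. Then $R(z,y)=\sum_iR_{i,y}(z_{-i})$ is continuous on $C$ for each $y$. Every map $z\mapsto z_{-i}$ is a homeomorphism from the hyperplane $s(z)=\theta$ onto $E^{k-1}$. Hence $C$ is dense in *every* such hyperplane.

Let $C'\subset C$ be a comeager set of good points on which $F$ is continuous. Take $z^0\in C'$ and a rational $a<s(z^0)$. Put $\bar a=(a,\dots,a)$, $\eta=f(z^0,\bar a)>0$ and $\varepsilon=\eta/2^{n+3}$. There is an open ball $B$ about $z^0$ on which $s>a$ and

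$$f(z,\bar a)>\eta/2,\qquad|F(z)-F(z^0)|<\varepsilon\qquad(z\in B\cap C').\tag{6}$$

Choose a rational $\theta$ and $w\in B\cap C$ with $s(w)=\theta$. Then choose $z^+,z^-\in B\cap C'$ with $s(z^-)<\theta<s(z^+)$, so close to $w$ that $|R(z^\pm,y)-R(w,y)|<\varepsilon$ for all $y\in\{a,\theta\}^n$. For each such $y\ne\bar a$, property (i) gives

$$0<f(z^+,y)\le f(z^+,y)-f(z^-,y)<4\varepsilon.$$

By (ii), $f(z^+,\bar a)<2^n\cdot4\varepsilon=\eta/2$. This contradicts (6). Q.E.D.

To *add $\kappa$ Cohen reals* $c_\alpha$, $\alpha<\kappa$, we force with the finite maps $p$ from $\kappa$ to open rational intervals. The condition $p$ asserts that $c_\alpha\in p(\alpha)$, and so describes an open box. The following facts are standard (Kunen, 1980; Bartoszyński and Judah, 1995).

(F1) Antichains are countable and cardinals are preserved. If GCH holds in the ground model and $\kappa=\aleph_m$, $m\ge1$, then $2^{\aleph_0}=\aleph_m$ in the extension.

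(F2) A name for a sequence of reals is forced to equal a ground-model Borel function of $(c_\alpha)_{\alpha\in u}$ for some countable set $u$, called its support.

(F3) Let $J\supset\operatorname{dom}p$ be countable and let $B\subset E^J$ be a ground-model Borel set. Then $p$ forces $(c_\alpha)_{\alpha\in J}\in B$ exactly when $B$ is comeager in the box of $p$.

THEOREM 2. *Let $n\ge2$.*

(i) $o_{\rm Bor}(P_n)=n$.

(ii) *After at least $\aleph_{n-1}$ Cohen reals are added to any model of ZFC, $o_{\rm an}(P_n)=n$.*

*Proof.* The function $\sum x_i-\max y$ has order at most $n$, which gives the upper bounds.

Suppose $\psi$ has order at most $k=n-1$ and realizes $P_n$. Put $z=(x_1,\dots,x_k)$ and $x_n=0$. A partial function involving all of $z$ involves nothing else, so $\psi$ takes the form (5). Every $z$ is good, by Lemma 1. If $\psi$ is Borel, this contradicts Lemma 5, and (i) follows.

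For (ii), let $p$ force that $F$ and the $R_{i,y}$ are arbitrary functions for which every $z$ is good. For each $i$ and each $(k-1)$-tuple $\beta$ of indices, let $u_i(\beta)$ be a support of the sequence $(R_{i,y}(c_\beta))_{y\in\mathbb Q^n}$.

Choose distinct $\alpha_k\in\omega_k,\dots,\alpha_1\in\omega_1$ outside $\operatorname{dom}p$, in this order, so that

$$\alpha_i\notin u_i(\beta_1,\dots,\beta_{i-1},\alpha_{i+1},\dots,\alpha_k)\quad\text{for all }\beta_1\in\omega_1,\dots,\beta_{i-1}\in\omega_{i-1}.$$

This is possible because at most $\aleph_{i-1}$ ordinals are excluded at step $i$. It is Kuratowski's free-set argument, and it gives $\alpha_i\notin u_i(\alpha_{-i})$ for all $i$.

Write $z=(c_{\alpha_1},\dots,c_{\alpha_k})$. Let $w$ list the other Cohen reals indexed in $\operatorname{dom}p$, in the sets $u_i(\alpha_{-i})$, or in a support of $F(z)$. By (F2), the values $F(z)$ and $R_{i,y}(z_{-i})$ are given by Borel functions $F^*(z,w)$ and $R^*_{i,y}(z_{-i},w)$. By (F3) and the Kuratowski–Ulam theorem, there is a value of $w$ in the ground model for which comeagerly many $z$ are good for these functions. This contradicts Lemma 5. Q.E.D.

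Unbounded orders occur even when the digital order is 1. Fix a Borel isomorphism $x\mapsto(u(x),v(x))$ of $E$ onto $E^2$. Let $\mathrm{top}_N$ assert that the sum of the $u(x_i)$, over those $i\le N$ for which $v(x_i)$ is maximal, is positive.

PROPOSITION 3. *We have $o_{\rm dig}(\mathrm{top}_N)\le1$ and $o_{\rm Bor}(\mathrm{top}_{n^2})\ge n/2$. In the models of Theorem 2(ii), also $o_{\rm an}(\mathrm{top}_{n^2})\ge n/2$.*

*Proof.* On a finite scale use $\sum_iK^{v(x_i)}(u(x_i)-\delta)$, with $\delta>0$ small and $K$ large. For the lower bounds, give input $(i,j)$ the value with $u=x_i-y_j/n$ and $v=y_j$. This turns $\mathrm{top}_{n^2}$ into $P_n$ and at most doubles the order. Q.E.D.

## V. EXACT-ORDER THEOREM

We now show that Theorem 1(i) is sharp. A Perceptron of order $m+2$ for $P_n$ is, in a suitable region, bounded by functions of order $m$. We shall find arbitrarily fine grids on which those functions have a common bound, and obtain a contradiction by averaging.

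DEFINITION 3. Let $m\ge1$. The *grid property* $\mathrm G_m$ is the following statement. Let $r\ge m$. Let $W\subset E^r$ be a linear subspace, defined by rational equations, which projects onto $E^A$ for every $m$-element set $A$ of coordinates. Let a function $g_A$ on $E^A$ be given for each such $A$. Then there are a number $M$ and open intervals $U_1,\dots,U_r$ such that

(i) $U_1\times\cdots\times U_r$ meets $W$, and

(ii) for any finite families $\mathcal U_i$ of nonempty open subintervals of $U_i$, there are finite sets $L_i$ meeting every member of $\mathcal U_i$, with $|g_A(z_A)|\le M$ for all $A$ and all $z\in L_1\times\cdots\times L_r$.

Condition (ii) corresponds to the finitary somewhere dense grids of Lambie-Hanson and Zucker (2022). Adapting an argument of Harrington, they obtain a somewhere dense monochromatic grid for one countable coloring of $m$ variables, after adding $\aleph_m$ Cohen reals over GCH. We need several functions at once, on overlapping $m$-sets of more than $m$ variables, and we need the grid to lie near $W$.

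LEMMA 6. *$\mathrm G_1$ is a theorem of ZFC.*

*Proof.* Let $O_i$ be the union over integers $M$ of the interiors of the closures of $\{|g_i|\le M\}$. It is open, and dense by Baire's theorem. Its preimage in $W$ is open and dense too. So some $v\in W$ has $v_i\in O_i$ for all $i$. Small intervals about the $v_i$ serve as the $U_i$. Q.E.D.

LEMMA 7. *$\mathrm G_m$ holds after $\aleph_m$ Cohen reals are added to a model of GCH.*

*Proof.* We work in the ground model. By Erdős and Rado (1956) and GCH, every coloring of the $m$-subsets of $\aleph_m$ with countably many colors has an infinite homogeneous set.

Fix $W$, names for the $g_A$, and a condition $p$. We shall find $M$, the $U_i$, and a refinement of $p$ that forces (i) and (ii). All tuples of ordinals below are increasing and avoid $\operatorname{dom}p$.

*Step 1: homogeneous sets.* For each $m$-tuple $\alpha$ and each $A$, choose a maximal antichain of conditions, each forcing an integer bound on $|g_A(c_\alpha)|$. Let $u_1(\alpha),u_2(\alpha),\dots$ be distinct ordinals below $\aleph_m$ that include the domains of all these conditions. Let this list begin with $\alpha_1,\dots,\alpha_m$, followed by $\operatorname{dom}p$ in a fixed order.

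A *template* $\tau$ is a finite map from positive integers to open rational intervals. It defines the condition $\tau[\alpha]:u_j(\alpha)\mapsto\tau(j)$. Let $\mathcal T(\alpha)$ be the set of triples $(\tau,A,M)$, with $M$ an integer, such that $\tau[\alpha]$ forces $|g_A(c_\alpha)|\le M$. There are only countably many possible triples. By maximality of the antichains, every template has a refinement occurring with any given $A$ in $\mathcal T(\alpha)$.

Call a finite set of triples *persistent* if it lies in $\mathcal T(\alpha)$ for all $m$-tuples $\alpha$ from some infinite set. There is a tuple $\delta$ such that every finite subset of $\mathcal T(\delta)$ is persistent. Otherwise, color each $\alpha$ by a nonpersistent finite subset of $\mathcal T(\alpha)$. The color of an infinite homogeneous set would then be persistent.

Write $\mathcal T(\delta)$ as an increasing union of finite sets $\mathcal T_l$. Let $H_l$, of order type $\omega$, witness the persistence of $\mathcal T_l$. By Ramsey's theorem we may assume:

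(H1) For $j,j'\le l$ and $\alpha,\alpha'$ from $H_l$, whether $u_j(\alpha)=u_{j'}(\alpha')$ depends only on $j$, $j'$ and the order relations among the entries of $\alpha$ and $\alpha'$.

For each $l$ there are finitely many such tables of equalities, and $H_{l'}$ can serve as $H_l$ when $l'>l$. By König's lemma we may therefore assume that the table of $H_{l+1}$ extends that of $H_l$. Two further properties hold for $j,j'\le l$ and tuples from $H_l$.

(H2) If $u_j(\alpha)=u_{j'}(\alpha')$ and $\alpha_i$ does not occur in $\alpha'$, then $u_j$ is independent of its $i$-th argument on $H_l$.

Indeed, by (H1) we may take both tuples from the even-numbered elements of $H_l$. Replacing $\alpha_i$ by its successor in $H_l$ preserves the order relations, and hence the value of $u_j$. By (H1), $u_j$ then agrees on any two tuples differing only in the $i$-th place.

(H3) An element $\gamma$ of $H_l$ can equal $u_j(\alpha')$ only if it occurs in $\alpha'$.

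Indeed, $\gamma=u_1(\alpha)$ for a tuple $\alpha$ beginning with $\gamma$, and $u_1$ does depend on its first argument. Now apply (H2).

*Step 2: one condition for all $A$.* For an $r$-tuple $\beta$ from $H_l$ and $j\le l$, say that the symbol $(A,j)$ *names* the ordinal $u_j(\beta_A)$. Identify two symbols if they name the same ordinal. This relation is independent of $\beta$ and $l$. Let $J$ be the set of classes $[A,j]$, and denote the classes naming $\beta_1,\dots,\beta_r$ by $1,\dots,r$. Put

$$Z=\{\xi\in E^J:(\xi_1,\dots,\xi_r)\in W\},\qquad\pi_A(\xi)=(\xi_{[A,1]},\xi_{[A,2]},\dots).$$

For fixed $A$ the classes $[A,j]$ are distinct. By (H3), they include $i$ only if $i\in A$. Since $W$ projects onto $E^A$, the map $\pi_A:Z\to E^{\mathbb N}$ is continuous and open.

Let $O_A$ be the union of the boxes of the templates occurring with $A$ in $\mathcal T(\delta)$. It is open and dense, and hence so is $\pi_A^{-1}(O_A)$. Choose $\xi$ in all these preimages, with the coordinates naming $\operatorname{dom}p$ lying in the intervals of $p$.

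A small rational box about $\xi$ gives a finite map $\sigma$ from $J$ to intervals with the following properties. It is defined at $1,\dots,r$. It refines $p$. For each $A$ it refines, on the classes $[A,j]$, a template $\tau_A$ with $(\tau_A,A,M_A)\in\mathcal T(\delta)$. Put $U_i=\sigma(i)$ and $M=\max M_A$. Then (i) holds.

Fix $l$ so large that $\mathcal T_l$ contains these triples, that all indices $j$ just used are at most $l$, and that every class in $\operatorname{dom}\sigma$ has a symbol with $j\le l$. Write $H=H_l$. For an $r$-tuple $\beta$ from $H$, let $\sigma[\beta]$ be the condition obtained by replacing each class with the ordinal it names. It refines $p$ and forces $|g_A(c_{\beta_A})|\le M$ for all $A$.

*Step 3: grids.* We may assume that the families $\mathcal U_i$ are nonempty and consist of rational intervals. A *frame* $\Gamma$ is a sequence $\Gamma_1<\cdots<\Gamma_r$ of subsets of $H$ with $|\Gamma_i|=|\mathcal U_i|$.

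For $\beta,\beta'\in\prod\Gamma_i$, the conditions $\sigma[\beta]$ and $\sigma[\beta']$ agree on their common domain. To see this, suppose $u_j(\beta_A)=u_{j'}(\beta'_{A'})$. If $i\in A'$ and $\beta'_i\ne\beta_i$, then $\beta'_i$ does not occur in $\beta_A$. By (H2) we may replace every such $\beta'_i$ by $\beta_i$ without changing $u_{j'}$. Thus $[A,j]=[A',j']$, and the two intervals coincide.

The union of these conditions is therefore a condition, and it assigns $U_i$ to each element of $\Gamma_i$. Shrink those intervals to the members of $\mathcal U_i$, and call the result $q_\Gamma$. It forces that the sets $L_i=\{c_\gamma:\gamma\in\Gamma_i\}$ satisfy (ii) for the given families.

Finally, let $K$ be the set of values of those $u_j$, $j\le l$, that are constant on $H$. It contains $\operatorname{dom}p$, and by (H3) it is disjoint from $H$. The restriction $q$ of $\sigma[\beta]$ to $K$ is independent of $\beta$ and of the $\mathcal U_i$. It refines $p$ and is the restriction to $K$ of every $q_\Gamma$.

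If $\Gamma$ and $\Gamma'$ are disjoint, a common ordinal of the domains of $q_\Gamma$ and $q_{\Gamma'}$ is, by (H2), a value of a function $u_j$ independent of all its arguments. So it lies in $K$. There are infinitely many pairwise disjoint frames. Hence every refinement of $q$ is compatible with some $q_\Gamma$, and $q$ forces (ii). Q.E.D.

LEMMA 8. *If $\mathrm G_m$ holds and $n\ge(m+3)^2+2$, then $o_{\rm an}(P_n)\ge m+3$.*

*Proof.* Suppose $\psi$ has order at most $m+2$ and realizes $P_n$. Put $b=m+3$ and $r=b^2$. Divide $z=(x_1,\dots,x_r)$ into $b$ blocks of $b$ variables. Let $e=(y_1,\dots,y_b)$ range over $\{-1,0\}^b$, and put $e_0=(-1,\dots,-1)$.

Reserve four further variables $x',x'',y',y''$. Unless a substitution changes them, the $x$'s outside $z$ are 0 and the $y$'s outside $e$ are $-1$. Write $\psi(z,e)$ for the resulting function. Then

$$\eta=\psi(0,e_0)>0.$$

*Step 1: bounds of order $m$.* Let $e\ne e_0$ and $|s(z)|<1/4$. For the substitutions

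$$\alpha:\ x'=3,\ y'=5;\qquad\beta:\ x''=3,\ y''=5,$$

we have $\psi_\alpha,\psi_\beta\le0<\psi_{\alpha\beta}$. Hence $\psi<\Delta_\alpha\Delta_\beta\psi$. For the substitutions

$$\alpha':\ x'=-\tfrac12,\ e=e_0;\qquad\beta':\ x''=\tfrac14,\ y''=0,$$

we have $\psi_{\alpha'},\psi_{\beta'}>0\ge\psi_{\alpha'\beta'}$. Hence $\psi>\Delta_{\alpha'}\Delta_{\beta'}\psi$. By Lemma 1, both bounds have order at most $m$ in $z$.

For a union $C$ of blocks, let $z^C$ be $z$ with the other blocks set to 0. There are finitely many $C$ and $e$. Adding the absolute values of the partial functions of all these bounds, we obtain functions $g_A$, $|A|=m$, with

$$|\psi(z^C,e)|\le\sum_Ag_A(z_A)\qquad\big(e\ne e_0,\ |s(z^C)|<1/4\big).\tag{7}$$

*Step 2: a fine grid.* Let $W$ be the subspace on which every block has sum 0. It projects onto each $E^A$, because $m<b$. Apply $\mathrm G_m$. Choose $v\in W$ and $0<\rho<1/(4r)$ with $(v_i-\rho,v_i+\rho)\subset U_i$ for all $i$. Put $M'=\binom rmM$.

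Let $T$ be a positive integer, and choose $\varepsilon>0$ with $(bT+1)\varepsilon<\rho$. By (ii) there are numbers $\ell_i(t)$, for integers $|t|\le bT$, such that

$$|\ell_i(t)-v_i-t\varepsilon|<\varepsilon/r\tag{8}$$

and all $g_A$ are bounded by $M$ on the resulting grid. For an integer vector $t$ in this range, put

$$\ell(t)=(\ell_1(t_1),\dots,\ell_r(t_r)),\qquad f_{C,e}(t)=\psi(\ell(t)^C,e).$$

By (7), $|f_{C,e}|\le M'$ for $e\ne e_0$. The bound $M'$ does not depend on $T$.

*Step 3: averaging.* Choose $t$ at random as follows. In each block, the first $b-1$ entries are independent and uniform on $\{1,\dots,T\}$, and the last entry makes the block sum 0. Different blocks are independent. Brackets $\langle\,\cdot\,\rangle$ denote the mean, and $1_i$ is the $i$-th unit vector.

Fix $C\ne\varnothing$ and $e\ne e_0$, and write $f=f_{C,e}$. Let $B$ be a block in $C$, with last index $j$. By (8), $s(\ell(t\pm1_j)^C)$ differs from $\pm\varepsilon$ by less than $\varepsilon$. Therefore

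$$f(t+1_j)>0\ge f(t-1_j).\tag{9}$$

The order of $f$ is less than $b$. Apply Lemma 1 to the $b$ substitutions $t_i=0$, $i\in B$. It expresses $f$ as a signed sum of $2^b-1$ functions $h$, each bounded by $M'$ and independent of some $t_i$ with $i\in B$.

If $i=j$, then $h(t\pm1_j)=h(t)$. Otherwise $h(t\pm1_j)=h(t\pm1_j\mp1_i)$. The vector $t\pm1_j\mp1_i$ is distributed like $t$, except that the range of the free entry $t_i$ is shifted by one. In both cases

$$|\langle h(t\pm1_j)\rangle-\langle h(t)\rangle|\le2M'/T.$$

Summing over $h$ and using (9), we obtain

$$|\langle f_{C,e}(t)\rangle|\le2^{b+1}M'/T.\tag{10}$$

Now apply Lemma 1 first to the $b$ blocks and then to the $b$ entries of $e$. For every $t$ this gives

$$\eta=\sum_{C\ne\varnothing}\ \sum_{e\ne e_0}\pm f_{C,e}(t),$$

with signs independent of $t$. By (10), $\eta\le4^b2^{b+1}M'/T$. Since $T$ is arbitrary, this contradicts $\eta>0$. Q.E.D.

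THEOREM 3. (i) *ZFC proves $o_{\rm an}(P_n)\ge4$ for $n\ge18$. For these $n$ the order is 4 under CH, and 4 or 5 under Martin's axiom.*

(ii) *Let $m\ge1$ be finite. After $\aleph_m$ Cohen reals are added to a model of GCH, we have $2^{\aleph_0}=\aleph_m$ and*

$$o_{\rm an}(P_n)=m+3=o_{\rm dig}(P_n)+m+1\qquad\text{for all }n\ge(m+3)^2+2.$$

*Proof.* The lower bounds follow from Lemmas 6, 7 and 8. The upper bounds follow from Proposition 1, Theorem 1 and (F1). Q.E.D.

COROLLARY 1. *If ZFC is consistent, each of the following statements is independent of ZFC.*

(i) $o_{\rm an}(P_5)=5$.

(ii) *There is a function $h$ on the nonnegative integers such that $o_{\rm an}(P)\le h(o_{\rm dig}(P))$ for every predicate $P$ of finitely many real variables.*

*Proof.* Under CH, Theorem 1 refutes (i) and proves (ii). After $\aleph_\omega$ Cohen reals are added, Theorem 2 gives $o_{\rm an}(P_n)=n$ for all $n\ge2$, while $o_{\rm dig}(P_n)=2$. This proves (i) and refutes (ii). Q.E.D.

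## VI. CONCLUDING REMARKS

With a threshold element, digital and analog Perceptrons provably differ in order. For Borel partial functions the difference is unbounded. For arbitrary partial functions, as in Uesaka's definition, the largest difference over all predicates depends on the model of set theory. It is exactly 2 under CH, exactly $m+1$ in the model of Theorem 3(ii), and unbounded after adding $\aleph_\omega$ Cohen reals. A large continuum alone does not produce a large difference, since Martin's axiom allows an arbitrarily large continuum and keeps the difference at most 3.

Two questions remain open. We do not know whether the eventual order of $P_n$ is 4 or 5 when Martin's axiom holds and CH fails. Nor do we know whether the requirement $n\ge(m+3)^2+2$ in Theorem 3 can be lowered to $n\ge m+3$.
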